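\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\scr}{\scriptscriptstyle}
\newcommand{\Rig}{\mathcal{R}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Range-Nullspace Relation of Rigid Cooperative Manipulation: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Verginis, Zelazo, and Dimarogonas. The theorem concerns $N\geq 3$ agents that rigidly grasp an object at distinct points. It states that the nullspace of the grasp matrix is the row space of the distance and bearing rigidity matrix of the complete graph, whenever the latter matrix has maximal rank. We first merge the distance and the bearing of each edge into one vector equation. Next, we bring one agent to rest and solve these equations by substitution. No result of distance or bearing rigidity theory is used. The same computation shows that the rank hypothesis holds exactly when the grasping points are not collinear. Finally, under the same hypotheses, we recover in a few lines the associated results on internal forces and force distribution.
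\end{abstract}

\begin{IEEEkeywords}
Cooperative manipulation, grasp matrix, infinitesimal rigidity, internal forces.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{obots} that hold a common object through rigid grasps move as a single body. Robotic manipulation expresses this fact through the \textit{grasp matrix} $G$, whose transpose generates the agent velocities from the velocity of the object. Formation control expresses it through a \textit{rigidity matrix} $\Rig$, which tests whether given velocities preserve the geometric relations among the agents. This work is concerned with the reason why the two descriptions agree.

Rigidity matrices have been studied for distance constraints \cite{asimow}, for bearings measured in the frames of the agents \cite{se2,se3,unified,presenza}, and for combinations of the two \cite{vzd,mansouri}. In cooperative manipulation, a central topic is the analysis of \textit{internal forces}, which lie in $\nul(G)$ and stress the object without moving it. The works \cite{erhart,icra,flight} treat them as constraint forces in the sense of Gauss' principle \cite{udwadia}.

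Verginis, Zelazo, and Dimarogonas \cite{vzd} connected the two subjects by introducing \textit{distance and bearing} (D\&B) \textit{rigidity} in $\mathsf{SE}(3)$; see also \cite{thesis}. Their main theorem \cite[Th.~1]{vzd} asserts that $\nul(G)=\range(\Rig^\top)$ for the complete graph on more than two agents, at every configuration where $\Rig$ has maximal rank. Their argument treats distances and bearings separately. It describes the trivial motions of each theory, intersects the two spaces, undoes a column permutation, and matches the result with the columns of $G^\top$. The essential step, that the complete framework has no further motions, is taken from \cite{asimow,se3}. We know of no earlier proof that avoids such an appeal.

The contribution of this paper is a direct proof of the theorem, including that step. The idea is to group the rows of $\Rig$ by edge instead of by type. The distance and the bearing of an edge $(i,j)$ are polar coordinates of one vector, the position of agent $j$ as seen by agent $i$. Hence, if one agent is at rest, the edges leaving it hold all positions still. Any other agent could then only spin about an axis that passes through all the grasping points, and there is no such axis unless the points are collinear. The argument also yields the exact rank in the collinear case, and we complement it with short derivations of the force results \cite[Ths.~2 and~3]{vzd}.

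The individual ingredients are familiar. Removing trivial motions by tying down part of a framework is standard in rigidity theory \cite{white}. Constraints are written relative to a first agent in \cite{erhart}, where equality of the angular velocities is imposed, whereas here it has to be deduced. The fact that two independent bearings determine an angular velocity is used, e.g., in the proof of \cite[Th.~1]{presenza}, after the positions have been handled by an angle rigidity hypothesis. Our point is that, once the rows are paired, these elementary facts suffice.

Section~\ref{sec:prelim} fixes the notation, and Sections~\ref{sec:model} and~\ref{sec:rigidity} define the two matrices. Section~\ref{sec:main} contains the proofs, Section~\ref{sec:discussion} comments on them, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

For $a,b\in\mathbb{R}^3$ we write $S(a)b=a\times b$. For $y\neq 0$, the matrix $P_r(y)\coloneqq I-yy^\top/\|y\|^2$ is the orthogonal projector onto $y^\perp$. Positions and velocities refer to a fixed inertial frame, and $A^\dagger$ is the Moore-Penrose inverse of $A$.

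Two textbook properties of a real matrix $A$ will be used. 1)~$\range(A^\top)$ and $\nul(A)$ are orthogonal complements. 2)~$A^\dagger A$ is the orthogonal projector onto $\range(A^\top)$, and it equals $A^\top(AA^\top)^{-1}A$ if $A$ has full row rank. The main theorem needs only the first.

\section{Cooperative Manipulation Model}\label{sec:model}

We adopt the model of \cite{vzd}. Each agent $i\in\mathcal{N}\coloneqq\{1,\dots,N\}$ has end-effector pose $x_i=(p_i,R_i)\in\mathsf{SE}(3)$ and velocity $v_i=[\dot p_i^\top,\omega_i^\top]^\top$, where $\dot R_i=S(\omega_i)R_i$. The poses and velocities are stacked in $x\in\mathsf{SE}(3)^N$ and $v\in\mathbb{R}^{6N}$. The object has center of mass $p_{\scr O}$ and velocity $v_{\scr O}=[\dot p_{\scr O}^\top,\omega_{\scr O}^\top]^\top$. The grasp matrix is
\begin{equation}\label{eq:G}
G\coloneqq[J_{\scr O_1}^\top,\dots,J_{\scr O_N}^\top],\quad
J_{\scr O_i}\coloneqq\begin{bmatrix}I_3&-S(p_i-p_{\scr O})\\0&I_3\end{bmatrix}.
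\end{equation}
Every $J_{\scr O_i}$ is invertible, so $\rank(G)=6$. Rigid grasps impose $v=G^\top v_{\scr O}$, that is,
\begin{equation}\label{eq:rigid}
\dot p_i=\dot p_{\scr O}+\omega_{\scr O}\times(p_i-p_{\scr O}),\quad \omega_i=\omega_{\scr O},\quad\forall i\in\mathcal{N}.
\end{equation}

The dynamics of the agents, which enter only in Section~\ref{sec:forces}, are
\begin{equation}\label{eq:dyn}
M\dot v+Cv+g=u-h.
\end{equation}
Here $M$ is the symmetric positive definite inertia matrix, $Cv$ and $g$ are the Coriolis and gravity terms, $u$ is the input, and $h$ collects the generalized forces applied to the object. Their resultant is $Gh$.

\section{The Distance and Bearing Rigidity Matrix}\label{sec:rigidity}

Bearings are defined only between distinct points, so the configurations under consideration form the set
\begin{equation*}
\mathcal{X}\coloneqq\{x\in\mathsf{SE}(3)^N: p_i\neq p_j\text{ for all }i\neq j\}.
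\end{equation*}
For $i\neq j$, let $y_{ij}\coloneqq R_i^\top(p_j-p_i)\neq0$. The distance and bearing functions of \cite{vzd} can be written as
\begin{subequations}\label{eq:gamma}
\begin{align}
\gamma_{ij,d}&\coloneqq\tfrac12\|p_j-p_i\|^2=\tfrac12\|y_{ij}\|^2,\\
\gamma_{ij,b}&\coloneqq R_i^\top\frac{p_j-p_i}{\|p_j-p_i\|}=\frac{y_{ij}}{\|y_{ij}\|}.
\end{align}
\end{subequations}
The D\&B rigidity function $\gamma$ of the complete graph $\mathcal{K}_N$ lists $\gamma_{ij,d}=\gamma_{ji,d}$ for every unordered pair and $\gamma_{ij,b}$ for every ordered pair. The \textit{rigidity matrix} $\Rig=\Rig_{\mathcal{K}_N}(x)$ is its differential: $\dot\gamma=\Rig v$ for all $v\in\mathbb{R}^{6N}$. By the chain rule, the entries of $\Rig v$ are
\begin{equation}\label{eq:rows}
\dot\gamma_{ij,d}=y_{ij}^\top\dot y_{ij},\qquad
\dot\gamma_{ij,b}=\frac{P_r(y_{ij})\,\dot y_{ij}}{\|y_{ij}\|},
\end{equation}
where, since $\dot R_i^\top=-R_i^\top S(\omega_i)$,
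\begin{equation}\label{eq:ydot}
\dot y_{ij}=R_i^\top\big(\dot p_j-\dot p_i-\omega_i\times(p_j-p_i)\big).
\end{equation}
For comparison, inserting \eqref{eq:ydot} in \eqref{eq:rows} returns the blocks listed in \cite[Sec.~IV]{vzd}:
\begin{align*}
\dot\gamma_{ij,d}&=(p_j-p_i)^\top(\dot p_j-\dot p_i),\\
\dot\gamma_{ij,b}&=\frac{P_r(\gamma_{ij,b})}{\|p_j-p_i\|}R_i^\top(\dot p_j-\dot p_i)+S(\gamma_{ij,b})R_i^\top\omega_i.
\end{align*}

\section{Main Results}\label{sec:main}

We prove the range-nullspace relation in Section~\ref{sec:relation} and apply it to the internal forces in Section~\ref{sec:forces}.

\subsection{The Range-Nullspace Relation}\label{sec:relation}

The following is \cite[Th.~1]{vzd}. We make explicit the condition $N\geq3$, which \cite{vzd} states in its introduction and reflects in its Section~IV by classifying two-agent frameworks as degenerate.

\begin{theorem}\label{th:main}
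Let $N\geq3$ agents rigidly grasp an object in a configuration $x\in\mathcal{X}$ with $\rank(\Rig(x))=\max_{x'\in\mathcal{X}}\rank(\Rig(x'))$. Then
\begin{equation}\label{eq:main}
\nul(G(x))=\range(\Rig(x)^\top).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By property 1), \eqref{eq:main} is equivalent to $\nul(\Rig)=\range(G^\top)$.

The two expressions in \eqref{eq:rows} measure the components of $\dot y_{ij}$ parallel and orthogonal to $y_{ij}$, so both vanish if and only if $\dot y_{ij}=0$. By \eqref{eq:ydot}, $\Rig v=0$ is therefore equivalent to
\begin{equation}\label{eq:edge}
\dot p_j-\dot p_i=\omega_i\times(p_j-p_i),\quad\forall i,j\in\mathcal{N}.
\end{equation}
The velocities \eqref{eq:rigid} satisfy \eqref{eq:edge}. Hence, at every configuration in $\mathcal{X}$, $\nul(\Rig)$ contains the $6$-dimensional space $\range(G^\top)$.

Consider a configuration whose points are not collinear, and let $v\in\nul(\Rig)$. To show that $v\in\range(G^\top)$, we may subtract $G^\top J_{\scr O_1}^{-1}v_1$ and so assume $v_1=0$. Then \eqref{eq:edge} with $i=1$ gives $\dot p_j=0$ for all $j$, and \eqref{eq:edge} reduces to
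\begin{equation}\label{eq:spin}
\omega_i\times(p_j-p_i)=0,\quad\forall i,j\in\mathcal{N}.
\end{equation}
A nonzero $\omega_i$ would put all the points on the line $p_i+\mathbb{R}\omega_i$. Thus $v=0$, and $\nul(\Rig)=\range(G^\top)$ at this configuration.

Non-collinear configurations exist because $N\geq3$, so the least dimension of $\nul(\Rig)$ over $\mathcal{X}$ is $6$. By hypothesis it is attained at $x$. Hence $\nul(\Rig(x))$ equals its $6$-dimensional subspace $\range(G(x)^\top)$.
\end{IEEEproof}

This completes the proof of the main theorem. The same equations also tell us what the rank hypothesis means and how much is lost without it.

\begin{corollary}\label{cor:rank}
Let $N\geq2$ and $x\in\mathcal{X}$. Then
\begin{equation*}
\rank(\Rig)=\begin{cases}5N-5,&\text{if $p_1,\dots,p_N$ are collinear},\\ 6N-6,&\text{otherwise}.\end{cases}
\end{equation*}
In the first case $\range(\Rig^\top)$ is a subspace of $\nul(G)$ of codimension $N-1$. In the second case \eqref{eq:main} holds.
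\end{corollary}

\begin{IEEEproof}
The second case was settled above. In the first, let $b\neq0$ be the direction of the line. The same subtraction gives $\nul(\Rig)=\range(G^\top)\oplus Z$ with $Z\coloneqq\{v\in\nul(\Rig):v_1=0\}$; the sum is direct because $J_{\scr O_1}$ is invertible. By \eqref{eq:edge} and \eqref{eq:spin}, $Z$ consists of the velocities with all $\dot p_j=0$, $\omega_1=0$, and $\omega_2,\dots,\omega_N\in\mathbb{R}b$. Therefore $\rank(\Rig)=6N-6-(N-1)$. The last claim follows from $G\Rig^\top=0$ and $\dim\nul(G)=6N-6$.
\end{IEEEproof}

\subsection{Internal Forces and Force Distribution}\label{sec:forces}

Let $\alpha\coloneqq M^{-1}(u-Cv-g)$ be the acceleration of the agents in the absence of the grasps. On the basis of Gauss' principle \cite{udwadia}, the internal forces are given in \cite{vzd} by
\begin{equation}\label{eq:hint}
h_{\textup{int}}\coloneqq M^{\frac12}(\Rig M^{-\frac12})^\dagger(\dot\Rig v+\Rig\alpha),
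\end{equation}
and we take this as their definition. We also set
\begin{equation*}
G_M\coloneqq MG^\top(GMG^\top)^{-1}.
\end{equation*}
The next statement comprises \cite[Ths.~2 and~3]{vzd}. Its proof retains the projector computation of \cite[Sec.~V-B]{vzd}, but needs neither the solution of the coupled object-agent dynamics nor a quadratic program.

\begin{theorem}\label{th:forces}
Consider a motion that satisfies \eqref{eq:rigid} and \eqref{eq:dyn}, at an instant when the hypotheses of Theorem~\ref{th:main} hold. Then
\begin{equation}\label{eq:proj}
h_{\textup{int}}=(I-G_MG)h.
\end{equation}
Moreover, if $GG^\ast=I_6$, the distribution $h=G^\ast h_{\scr O,\textup{d}}$ gives $h_{\textup{int}}=0$ for every desired object force $h_{\scr O,\textup{d}}\in\mathbb{R}^6$ if and only if $G^\ast=G_M$.
\end{theorem}

\begin{IEEEproof}
Along the motion $\Rig v=0$, so $\dot\Rig v=-\Rig\dot v$. With \eqref{eq:dyn}, this gives
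\begin{equation*}
\dot\Rig v+\Rig\alpha=\Rig(\alpha-\dot v)=\Rig M^{-1}h.
\end{equation*}
Hence $h_{\textup{int}}=M^{\frac12}A^\dagger AM^{-\frac12}h$, where $A\coloneqq\Rig M^{-\frac12}$. By Theorem~\ref{th:main},
\begin{equation*}
\range(A^\top)=M^{-\frac12}\nul(G)=\nul(GM^{\frac12}).
\end{equation*}
Properties 1) and 2) then yield
\begin{equation*}
A^\dagger A=I-M^{\frac12}G^\top(GMG^\top)^{-1}GM^{\frac12},
\end{equation*}
which proves \eqref{eq:proj}. For $h=G^\ast h_{\scr O,\textup{d}}$, \eqref{eq:proj} reads $h_{\textup{int}}=(G^\ast-G_M)h_{\scr O,\textup{d}}$, and the second claim follows.
\end{IEEEproof}

The quantifier over $h_{\scr O,\textup{d}}$ is implicit in \cite[Th.~3]{vzd}. It cannot be dropped, since $h_{\scr O,\textup{d}}=0$ gives $h_{\textup{int}}=0$ for any $G^\ast$.

\section{Discussion}\label{sec:discussion}

We add three remarks on the proof of Theorem~\ref{th:main}.

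Firstly, the saving comes from using the distances at the start. One could instead quote the description of the bearing-preserving motions of a non-collinear complete framework \cite{se3,unified}, and use a distance at the end to exclude scaling. That moves the work into the quoted result. The bearing rows alone give \eqref{eq:edge} only up to an unknown multiple of $p_j-p_i$ on each edge, and one must then prove that all these multipliers agree. Pairing the rows sets each multiplier to zero at once, after which the system is solved by substitution.

Secondly, the condition $N\geq3$ loses nothing. For $N=2$, Corollary~\ref{cor:rank} gives $\rank(\Rig)=5$ throughout $\mathcal{X}$, while $\dim\nul(G)=6$. The rank is then always maximal and \eqref{eq:main} always fails, so the exclusion made in \cite{vzd} is necessary. For $N=1$, $\Rig$ has no rows and both sides of \eqref{eq:main} are $\{0\}$.

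Thirdly, the proof uses few rows of $\Rig$. At a non-collinear configuration in $\mathcal{X}$, choose for each $i\geq2$ an agent $k_i$ off the line through $p_1$ and $p_i$. Once $v_1=0$, the distance and the bearing of $(1,i)$ force $\dot p_i=0$. The bearings of $(i,1)$ and $(i,k_i)$ then force $\omega_i=0$. Hence \eqref{eq:main} remains true for the submatrix of $\Rig$ formed by these $N-1$ distances and $3(N-1)$ bearings.

\section{Conclusion and Future Work}\label{sec:conclusion}

For three or more agents at distinct, non-collinear grasping points, we have derived the relation $\nul(G)=\range(\Rig^\top)$ directly from the definitions, and shown that these are exactly the configurations of maximal rank. The formula for the internal forces and the force distribution that cancels them follow by a projection. A natural next question is how the smallest nonzero singular value of $\Rig$ behaves as the grasping points approach a line.

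\end{document}
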